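# A short convergence proof for Mann-type projection methods for pseudomonotone variational inequalities and common fixed points in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Liou and Yin stated a weak and a strong convergence theorem for two Mann-type projection methods with line search in $p$-uniformly convex and uniformly smooth Banach spaces. We give a short common proof. It uses a three-point inequality, one lemma on weak limits, and a choice of subsequence that replaces the lemmas of Xu and Maingé and the usual division into cases. We keep the original assumptions on the operator, the asymptotic regularity along the iterates and, for weak convergence, the weak sequential continuity of the duality mapping. We need neither continuity of the fixed-point mappings nor summability of the asymptotic constants. The original arguments use two properties that can fail: the Mann point is feasible and, in the weak theorem, the set projected onto is convex. We build both into the algorithms in a way that changes nothing when they hold, and show by examples that neither can be omitted.

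**Keywords:** pseudomonotone variational inequality; common fixed point; Bregman projection; line search; Halpern iteration

**Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F:E\to E^*$. The variational inequality for $F$ on $C$ has the solution set
$$\mathrm{VI}(C,F)=\{z\in C:\langle Fz,y-z\rangle\ge0\ \text{ for all }y\in C\}.$$
We seek a solution that is also a fixed point of given mappings $T,T_1,\dots,T_N:C\to C$. The set of these common solutions is denoted by $\Omega$.

The extragradient method of Korpelevich [1] needs a Lipschitz constant of $F$. He [2] and Reich et al. [3] avoid this by using a line search to construct a half-space containing the solutions. Eskandani et al. [4] carried this approach to $p$-uniformly convex spaces with one fixed-point constraint. Ceng, Liou and Yin [5] then allowed a cyclic family $T_1,\dots,T_N$ of Bregman relatively nonexpansive mappings and a Bregman relatively asymptotically nonexpansive mapping $T$ with constants $\theta_n$. Inertial variants appear in [6].

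Both methods of [5] begin with the Mann point
$$w_n=J^{-1}\big(\sigma_nJx_n+(1-\sigma_n)JT_nx_n\big),\tag{1.1}$$
where $J$ is the duality mapping, and cut $C$ down to a set $C_n$ by a line search. The first method projects $w_n$ onto the intersection of $C_n$ with a further set $Q_n$, and is stated to converge weakly [5, Theorem 3.6]. The second ends with a Halpern step [7] anchored at $u$, and is stated to converge strongly to the Bregman projection of $u$ onto $\Omega$ [5, Theorem 3.8].

The proofs in [5] rest on twelve lemmas. Strong convergence is obtained in two cases, from the lemmas of Xu [8] and Maingé [9]. The general results of Aoyama, Kimura and Kohsaka [10] and of Saejung and Yotkaew [11] rest on the same two lemmas. These results test one index at a time, whereas a cyclic family requires control of $N$ consecutive indices. Conditions on such blocks of indices were used in Hilbert space by Cegielski and Zalas [12] and by Gibali, Reich and Zalas [13, Theorem 2.17].

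Our purpose is to prove both theorems directly. Every averaging step and every projection onto $C_n$ or its subsets is estimated by the same three-point inequality. For strong convergence we then look at indices where the Bregman distance to the target approaches its limit superior. That distance can only increase by $o(1)$ in one step, so it was also near its limit superior during the preceding $N$ steps. All residuals in those steps must therefore be small. This argument needs no cases, no gauge of uniform convexity, no error bound and no lemma on real sequences.

Two points in the statements of [5] need care.

* The point (1.1) need not lie in $C$, although [5, Lemma 3.2] uses this. We project it onto $C$, which has no effect if it is already there.
* The set $Q_n$ need not be convex when $\theta_n>0$, although [5, Lemma 3.3] asserts this. In the weak theorem we project onto any closed convex set between $\Omega$ and $C_n\cap Q_n$. This includes $C_n\cap Q_n$ itself whenever it is convex.

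Our theorems thus contain those of [5] whenever these two properties hold. Section 4 shows that the strong theorem is false without the first and the weak theorem is false without the second.

## 2. Preliminaries

Throughout, $2\le p<\infty$ and $E$ is $p$-uniformly convex and uniformly smooth. Let $J:E\to E^*$ be the derivative of $f=\|\cdot\|^p/p$, and let
$$D(x,y)=f(x)-f(y)-\langle Jy,x-y\rangle$$
be the Bregman distance. We use the following standard facts [14, 15]. The space $E$ is reflexive, $J$ is bijective and uniformly continuous on bounded sets, and there is $c>0$ such that
$$c\|x-y\|^p\le D(x,y)\le\langle Jx-Jy,x-y\rangle,\qquad x,y\in E.\tag{2.1}$$
The function $D(\cdot,x)$ is continuous, strictly convex and coercive. Hence it is weakly lower semicontinuous and has a unique minimizer $\Pi_Kx$ on each nonempty closed convex set $K$. The optimality condition is
$$\langle J\Pi_Kx-Jx,\ z-\Pi_Kx\rangle\ge0,\qquad z\in K.\tag{2.2}$$

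The next lemma is the three-point inequality of Chen and Teboulle [16], in the form with two centres used by Ghadimi and Lan [17].

**Lemma 2.1.** *Let $K\subset E$ be nonempty, closed and convex, let $a,b\in E$ and $t\in[0,1]$, and put $m=\Pi_KJ^{-1}(tJa+(1-t)Jb)$. Then, for all $z\in K$,*
$$D(z,m)+tD(m,a)+(1-t)D(m,b)\le tD(z,a)+(1-t)D(z,b).$$

*Proof.* The definition of $D$ gives $D(z,a)-D(m,a)=D(z,m)+\langle Jm-Ja,z-m\rangle$, and likewise for $b$. Average these identities with weights $t$ and $1-t$, and apply (2.2). □

A point $z$ is an *asymptotic fixed point* of $S:C\to C$ if there are $x_n\in C$ with $x_n\rightharpoonup z$ and $x_n-Sx_n\to0$. The mapping $S$ is *Bregman relatively asymptotically nonexpansive*, with constants $0\le\theta_n\to0$, if $\mathrm{Fix}(S)$ is nonempty and contains all asymptotic fixed points of $S$, and
$$D(z,S^nx)\le(1+\theta_n)D(z,x),\qquad z\in\mathrm{Fix}(S),\ x\in C,\ n\ge1.$$
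It is *Bregman relatively nonexpansive* if this holds with $\theta_n\equiv0$. An operator $F:E\to E^*$ is *pseudomonotone* if, for all $x,y\in E$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

The following facts are well known (compare [18, 19]). We include the proofs for completeness.

**Lemma 2.2.** *(i) If $F$ is continuous and pseudomonotone, then $z\in C$ belongs to $\mathrm{VI}(C,F)$ if and only if $\langle Fy,y-z\rangle\ge0$ for all $y\in C$. In particular, $\mathrm{VI}(C,F)$ is closed and convex.*

*(ii) If $S$ is Bregman relatively asymptotically nonexpansive, then $\mathrm{Fix}(S)$ is closed and convex.*

*Proof.* (i) Necessity is pseudomonotonicity. For sufficiency take $y=z+t(x-z)$ with $x\in C$, divide by $t$ and let $t\downarrow0$.

(ii) A limit of fixed points is an asymptotic fixed point, so $\mathrm{Fix}(S)$ is closed. Let $m=ta+(1-t)b$ with $a,b\in\mathrm{Fix}(S)$ and $t\in[0,1]$. The number $\gamma=tD(a,y)+(1-t)D(b,y)-D(m,y)$ does not depend on $y$. Comparing $y=S^nm$ with $y=m$ gives $D(m,S^nm)\le\theta_n\gamma$. Thus $S^nm\to m$, so $m$ is an asymptotic fixed point and hence a fixed point. □

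## 3. Main results

We assume the following.

**(C1)** $T:C\to C$ is Bregman relatively asymptotically nonexpansive with constants $\theta_n$.

**(C2)** $T_1,\dots,T_N:C\to C$ are Bregman relatively nonexpansive, and $T_{n+N}:=T_n$ for $n\ge1$.

**(C3)** $F:E\to E^*$ is uniformly continuous and pseudomonotone, and $\|Fz\|\le\liminf_n\|Fx_n\|$ whenever $x_n\in C$ and $x_n\rightharpoonup z$.

**(C4)** $\Omega=\mathrm{VI}(C,F)\cap\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)$ is nonempty.

These are the conditions of [5], without the uniform continuity of $T$ and the $T_i$. By Lemma 2.2, $\Omega$ is closed and convex. Being uniformly continuous on $E$, the operator $F$ is bounded on bounded sets.

Fix $\mu>0$, $\lambda\in(0,1/\mu)$ and $l\in(0,1)$. Let $\sigma_n,\beta_n\in(0,1)$ satisfy $\liminf\sigma_n(1-\sigma_n)>0$ and $\liminf\beta_n(1-\beta_n)>0$. Then the numbers $\sigma_n$, $1-\sigma_n$, $\beta_n$, $1-\beta_n$ have a common lower bound $\eta>0$.

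**Algorithm 3.1.** Choose $x_1\in C$. Given $x_n$, proceed as follows.

*Step 1.* Put
$$w_n=\Pi_CJ^{-1}\big(\sigma_nJx_n+(1-\sigma_n)JT_nx_n\big),\qquad y_n=\Pi_CJ^{-1}(Jw_n-\lambda Fw_n),\qquad r_n=w_n-y_n.$$

*Step 2.* Let $\tau_n$ be the largest $\tau\in\{1,l,l^2,\dots\}$ for which
$$\langle Fw_n-F(w_n-\tau r_n),r_n\rangle\le\frac\mu2D(w_n,y_n).\tag{3.1}$$
Put $t_n=w_n-\tau_nr_n$ and
$$C_n=\Big\{x\in C:\ \frac{\tau_n}{2\lambda}D(w_n,y_n)\le\langle Ft_n,w_n-x\rangle\Big\}.$$

*Step 3.* Put $v_n=J^{-1}(\beta_nJw_n+(1-\beta_n)JT^nw_n)$ and
$$Q_n=\{x\in C:D(x,v_n)\le(1+\theta_n)D(x,w_n)\}.$$
Set $x_{n+1}=\Pi_{K_n}w_n$, where $K_n$ is any closed convex set with $\Omega\subset K_n\subset C_n\cap Q_n$.

Lemma 2.1 and (C1) give $\Omega\subset Q_n$, so the next lemma shows that the algorithm is well defined. Lemma 2.1 and (C2) give
$$D(z,w_n)+\eta\big[D(w_n,x_n)+D(w_n,T_nx_n)\big]\le D(z,x_n),\qquad z\in\Omega.\tag{3.2}$$

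**Lemma 3.2.** *For any $x_n\in C$, the line search in Step 2 terminates and $\Omega\subset C_n$.*

*Proof.* If $r_n=0$, then $\tau=1$ satisfies (3.1). Otherwise the right side of (3.1) is positive and the left side tends to $0$ with $\tau$.

By (2.2),
$$\lambda\langle Fw_n,y-y_n\rangle\ge\langle Jw_n-Jy_n,y-y_n\rangle,\qquad y\in C.\tag{3.3}$$
Taking $y=w_n$ and using (2.1), we get
$$\lambda\langle Fw_n,r_n\rangle\ge D(w_n,y_n)\ge c\|r_n\|^p.\tag{3.4}$$
Since $\mu<1/\lambda$, (3.1) and (3.4) give $\langle Ft_n,r_n\rangle\ge D(w_n,y_n)/(2\lambda)$. For $z\in\Omega$ we have $\langle Ft_n,t_n-z\rangle\ge0$, because $t_n\in C$. Hence $\langle Ft_n,w_n-z\rangle\ge\tau_n\langle Ft_n,r_n\rangle$, and $z\in C_n$. □

The next lemma serves both algorithms. A limit *along* an infinite set $I\subset\mathbb N$ is a limit as $n\to\infty$ with $n\in I$. The perturbation of the test point at the end of the proof is a variant of an idea of Vuong [20], also used in [5].

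**Lemma 3.3.** *Let $\{x_n\}$ be any sequence in $C$, and apply Steps 1 and 2 to each $x_n$. Let $z_n\in C_n$, let $s_n\in C$ satisfy $s_n-Ts_n\to0$, and put*
$$\delta_n=\operatorname{diam}\{x_n,\ T_nx_n,\ w_n,\ z_n,\ s_n,\ x_{n+1}\}.$$
*Suppose that, along an infinite set $I$, we have $x_n\rightharpoonup x^*$ and $\delta_{n-i}\to0$ for $i=1,\dots,N$. Then $x^*\in\Omega$.*

*Proof.* All limits are taken along $I'=\{n-i:\ n\in I,\ n>N,\ 1\le i\le N\}$. Along this set $\delta_n\to0$. Since $\|x_{n+1}-x_n\|\le\delta_n$, the points $x_n$, $w_n$ and $s_n$ converge weakly to $x^*\in C$. Thus $x^*$ is an asymptotic fixed point of $T$. Each $T_i$ equals $T_n$ for infinitely many $n\in I'$, so $x^*$ is also an asymptotic fixed point of each $T_i$. It remains to prove $x^*\in\mathrm{VI}(C,F)$.

Along $I'$ the points $w_n$ are bounded, and hence so are $Fw_n$, $r_n$ (by (3.4)) and $Ft_n$. As $z_n\in C_n$,
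$$c\,\tau_n\|r_n\|^p\le2\lambda\|Ft_n\|\,\delta_n\to0.$$
Suppose that $\|r_n\|$ stays away from $0$ on a subsequence. There $\tau_n\to0$, so eventually $\tau_n/l$ was tried and rejected in (3.1). This gives
$$\frac{\mu c}2\|r_n\|^{p-1}<\|Fw_n-F(w_n-l^{-1}\tau_nr_n)\|\to0,$$
a contradiction. Hence $r_n\to0$, so $Jw_n-Jy_n\to0$, and (3.3) yields
$$\liminf\langle Fw_n,y-w_n\rangle\ge0,\qquad y\in C.\tag{3.5}$$

Suppose that $x^*\notin\mathrm{VI}(C,F)$. By Lemma 2.2, $\langle Fy,y-x^*\rangle<0$ for some $y\in C$. Since $F$ is continuous at $y$ and $w_n\rightharpoonup x^*$, there is $\rho>0$ such that, for all large $n\in I'$,
$$\langle Fy',y'-w_n\rangle<0\quad\text{whenever }\|y'-y\|\le\rho.$$
Pseudomonotonicity forces $\langle Fw_n,y'-w_n\rangle<0$. The supremum over $y'$ gives
$$\langle Fw_n,y-w_n\rangle+\rho\|Fw_n\|\le0.$$
By (3.5), $Fw_n\to0$. Then $Fx^*=0$ by (C3), so $x^*\in\mathrm{VI}(C,F)$, a contradiction. □

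**Theorem 3.4.** *Assume (C1)–(C4), and let $J$ be weakly sequentially continuous. If the iterates of Algorithm 3.1 satisfy $T^nw_n-T^{n+1}w_n\to0$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* For $z\in\Omega$, Lemma 2.1 with $K=K_n$ and $t=1$, together with (3.2), gives
$$D(z,x_{n+1})+D(x_{n+1},w_n)+\eta\big[D(w_n,x_n)+D(w_n,T_nx_n)\big]\le D(z,x_n).$$
So $D(z,x_n)$ converges, $\{x_n\}$ is bounded, and the other three distances on the left tend to $0$. Since $x_{n+1}\in Q_n$, also $D(x_{n+1},v_n)\to0$. Hence $v_n-w_n\to0$, and (2.1) gives
$$c\|T^nw_n-w_n\|^{p-1}\le\|JT^nw_n-Jw_n\|\le\eta^{-1}\|Jv_n-Jw_n\|\to0.$$
Thus $\delta_n\to0$ in Lemma 3.3, with $z_n=x_{n+1}$ and $s_n=T^nw_n$. Every weak cluster point of $\{x_n\}$ therefore lies in $\Omega$.

We finish with Opial's argument [21]. If $x$ and $y$ are weak cluster points, then
$$\langle Jx_n,x-y\rangle=D(y,x_n)-D(x,x_n)+f(x)-f(y)$$
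converges. Its limit equals both $\langle Jx,x-y\rangle$ and $\langle Jy,x-y\rangle$, so $x=y$ by (2.1). □

We turn to strong convergence.

**Algorithm 3.5.** Choose $u\in E$, $x_1\in C$ and $\alpha_n\in(0,1)$ with $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$. Given $x_n$, perform Steps 1 and 2 of Algorithm 3.1, and then:

*Step 3.* Put $z_n=\Pi_{C_n}w_n$ and
$$v_n=J^{-1}\big(\beta_nJw_n+(1-\beta_n)JT^nz_n\big),\qquad x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJu+(1-\alpha_n)Jv_n\big).$$

**Theorem 3.6.** *Assume (C1)–(C4). If the iterates of Algorithm 3.5 satisfy $T^nz_n-T^{n+1}z_n\to0$, then $\{x_n\}$ converges strongly to $\Pi_\Omega u$.*

*Proof.* Put
$$\hat u=\Pi_\Omega u,\qquad a_n=D(\hat u,x_n),\qquad b_n=D(\hat u,u)-D(x_n,u),\qquad L=\limsup_na_n.$$
Define $\delta_n$ as in Lemma 3.3, with $s_n=T^nz_n$. By (2.1) it suffices to prove $L=0$.

**Claim 1.** *With $\kappa=c\eta/6^p$,*
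$$a_{n+1}+(1-\alpha_n)\kappa\delta_n^p\le(1-\alpha_n+\theta_n)a_n+\alpha_nb_{n+1}.\tag{3.6}$$

Lemma 2.1, applied to $z_n$, $v_n$ and $x_{n+1}$ in turn, gives
$$\begin{aligned}
D(\hat u,z_n)+D(z_n,w_n)&\le D(\hat u,w_n),\\
D(\hat u,v_n)+\eta\big[D(v_n,w_n)+D(v_n,s_n)\big]&\le\beta_nD(\hat u,w_n)+(1-\beta_n)(1+\theta_n)D(\hat u,z_n),\\
a_{n+1}+(1-\alpha_n)D(x_{n+1},v_n)&\le(1-\alpha_n)D(\hat u,v_n)+\alpha_nb_{n+1}.
\end{aligned}$$
Combining these with (3.2), we obtain
$$a_{n+1}\le(1-\alpha_n)\big[(1+\theta_n)a_n-\eta\Delta_n\big]+\alpha_nb_{n+1},$$
where $\Delta_n$ is the sum of $D$ over the six pairs
$$(w_n,x_n),\quad(w_n,T_nx_n),\quad(z_n,w_n),\quad(v_n,w_n),\quad(v_n,s_n),\quad(x_{n+1},v_n).$$
These pairs connect all the points defining $\delta_n$, so one pair has length at least $\delta_n/6$. By (2.1), $\eta\Delta_n\ge\kappa\delta_n^p$, which proves (3.6).

**Claim 2.** *$L$ is finite. If $a_n\to L$ and $x_n\rightharpoonup x^*$ along an infinite set $I$, then $x^*\in\Omega$.*

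For large $n$ we have $\theta_n\le\alpha_n/2$, and (3.6) gives
$$a_{n+1}+(1-\alpha_n)\kappa\delta_n^p\le(1-\alpha_n/2)a_n+\alpha_nD(\hat u,u).$$
Hence $a_{n+1}\le\max\{a_n,2D(\hat u,u)\}$, so $\{a_n\}$ and $\{x_n\}$ are bounded. The same inequality shows that
$$a_n+(1-\alpha_{n-1})\kappa\delta_{n-1}^p\le a_{n-1}+o(1)\le L+o(1).$$
Thus $a_n\to L$ along $I$ implies $\delta_{n-1}\to0$ and $a_{n-1}\to L$ along $I$. Repeating this $N$ times gives the hypothesis of Lemma 3.3, so $x^*\in\Omega$.

**Claim 3.** *$L=0$.*

Fix $\varepsilon>0$ and put $g_n=a_n+\varepsilon\sum_{j<n}\alpha_j$. Let $m(k)$ maximize $g_n$ over $1\le n\le k$. Then $a_{m(k)}\ge a_k$, and $m(k)\to\infty$ because $g_k\to\infty$. So there is an infinite set $I$ of indices $m(k)>1$ along which $a_n\to L$ and $x_n$ converges weakly, say to $x^*$.

For $n\in I$ we have $g_{n-1}\le g_n$, that is, $a_{n-1}\le a_n+\varepsilon\alpha_{n-1}$. Insert this in (3.6), written for $n-1$, and divide by $\alpha_{n-1}$:
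$$a_n\le\varepsilon+\frac{\theta_{n-1}}{\alpha_{n-1}}\,a_{n-1}+b_n,\qquad n\in I.$$
By Claim 2, $x^*\in\Omega$. Weak lower semicontinuity and the definition of $\hat u$ now give
$$L\le\varepsilon+D(\hat u,u)-D(x^*,u)\le\varepsilon.$$
Since $\varepsilon$ was arbitrary, $L=0$. □

The indices $m(k)$ can be viewed as a variant of those of Maingé [9]. The added term $\varepsilon\sum_{j<n}\alpha_j$ makes them tend to infinity whether or not $\{a_n\}$ is eventually monotone.

**Corollary 3.7.** *Assume (C1)–(C4). Run the algorithms of [5] in their original form, with $w_n$ given by (1.1) and with $C_n\cap Q_n$ in place of $K_n$. Suppose that every $w_n$ lies in $C$. Then [5, Theorem 3.8] holds, even without its condition $\sum_n\theta_n<\infty$. If every $C_n\cap Q_n$ is also convex, then [5, Theorem 3.6] holds.*

*Proof.* Under these assumptions the iterates are those of Algorithms 3.5 and 3.1, respectively. (In the first algorithm of [5], our $\beta_n$ is called $\alpha_n$.) □

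The condition $w_n\in C$ is automatic when $J(C)$ is convex, for instance when $C=E$, or when $E$ is a Hilbert space and $p=2$. The set $C_n\cap Q_n$ is convex when $\theta_n=0$.

## 4. Examples

The examples show that neither proviso in Corollary 3.7 can be removed. They are not used in the proofs above. In both, $E$ is the Euclidean plane, $N=1$, and the mappings $F$, $T$, $T_1$ are Lipschitz.

**Example 4.1** (*the Mann point must be feasible*). Take $p=4$, so that $Jx=|x|^2x$. Let $C=\{(\xi,1):\xi\in\mathbb R\}$, let $T$ be the identity with $\theta_n=0$, and put
$$T_1(\xi,1)=(-\xi,1),\qquad F(\xi,\zeta)=(\varepsilon\xi,0),\qquad u=x_1=(1,1),\qquad\sigma_n=\tfrac14,$$
where $\varepsilon>0$. Conditions (C1)–(C4) hold with $\Omega=\{(0,1)\}$. For $x\in E$, we have $\Pi_Cx=(\xi,1)$, where $\xi^3+\xi$ is the first coordinate of $Jx$.

Run Algorithm 3.5 with (1.1) in Step 1. Then $Jw_1=(-1,2)$, so $w_1=5^{-1/3}(-1,2)\notin C$. As $\varepsilon\downarrow0$, the point $y_1$ tends to $\Pi_Cw_1\ne w_1$, whose first coordinate is negative. For small $\varepsilon$ we therefore have $\tau_1=1$, $t_1=y_1$ and
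$$C_1=\{(\xi,1):\xi\ge\xi_\varepsilon\},\qquad\text{where }\xi_\varepsilon\to\infty\text{ as }\varepsilon\downarrow0.$$

Fix such an $\varepsilon$ with $\xi_\varepsilon>1$. Then $z_1=(\xi_\varepsilon,1)$, and the first coordinate of $Jz_1$ exceeds $2$. Choose the constant $\beta_n=\beta\in(0,1)$ so that $Jv_1$ has first coordinate $2$, as $Ju$ does. Then $x_2=x_1$ for any $\alpha_1$. By induction $x_n=(1,1)\notin\Omega$ for all $n$, although every hypothesis of [5, Theorem 3.8] holds.

**Example 4.2** (*the set projected onto must be convex*). Take $p=2$. If $\theta_n>0$ and $v_n\ne w_n$, then $Q_n$ is $C$ with an open disc removed. One might read $\Pi_{C_n\cap Q_n}w_n$ as a nearest point of this set. We show that the iterates can then be unbounded, even when the nearest point is always unique.

Let $C=[0,\infty)\times[-1,1]$, let $F=0$, and let $T_1$ be the identity. Put
$$\psi(\xi)=\sqrt{\max\{\xi^2-1,0\}},\qquad\chi(\xi)=\min\{1,\max\{0,\xi-10\}\}.$$
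Choose continuous piecewise linear functions $g:[-1,1]\to[-1,1]$ and $h:[-1,1]\to[0,4]$ with
$$g(\pm1)=\pm1,\qquad g(\pm\tfrac15)=\mp1,\qquad h(\pm1)=0,\qquad h(\pm\tfrac15)=4,$$
and with $|g|=1$ wherever $h>0$. Define
$$T(\xi,\zeta)=\chi(\xi)\,\big(\psi(\xi)+\chi(\xi-1)h(\zeta),\ g(\zeta)\big).$$

Call a step of an orbit of $T$ a *jump* if $\chi(\xi-1)h(\zeta)>0$. A jump requires $\xi>11$ and raises $\xi$ by at most $4$. Any other step replaces $\xi$ by at most $\psi(\xi)$. After a jump, $\zeta$ remains $\pm1$ until $\xi$ falls below $11$, so each orbit has at most one jump.

It follows that $|T^nx|\le|x|+5$, and that $T^n$ vanishes on any given bounded subset of $C$ for large $n$. Also $T=0$ where $\xi\le10$. Hence $\mathrm{Fix}(T)=\{0\}$, and
$$\theta_n=\max\Big\{0,\ \sup_{x\in C\setminus\{0\}}\frac{|T^nx|^2}{|x|^2}-1\Big\}$$
satisfies $\theta_n\le5/4$ and $\theta_n\to0$. So (C1)–(C4) hold.

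Here $w_n=x_n$ and $C_n=C$. By the triangle inequality, the unique point of $Q_n$ nearest to $x_n$ is $x_n+(v_n-x_n)/(1+\sqrt{1+\theta_n})$. With $1-\beta_n=(1+\sqrt{1+\theta_n})/3\in[\frac23,\frac56]$, the iteration becomes
$$x_{n+1}=\tfrac23x_n+\tfrac13T^nx_n.$$

Start at $x_1=(12,\frac15)$, and suppose that $x_n=(\xi_n,\pm\frac15)$ with $\xi_n\ge n+11$. Since $(\psi(\xi_n)+4)^2-n\ge(\xi_n+3)^2$, we have
$$T^mx_n=\Big(\sqrt{(\psi(\xi_n)+4)^2-(m-1)},\ \mp1\Big),\qquad1\le m\le n+1,$$
with first coordinate at least $\xi_n+3$. Thus $x_{n+1}=(\xi_{n+1},\mp\frac15)$ with $\xi_{n+1}\ge\xi_n+1$, and $|T^nx_n-T^{n+1}x_n|\le1/\xi_n$. By induction, $\{x_n\}$ is unbounded, although every hypothesis of [5, Theorem 3.6] holds.

## 5. Conclusions

With the Mann point kept in $C$, and with a convex set to project onto in the weak theorem, both convergence theorems of [5] follow from one inequality (Lemma 2.1) and one criterion for weak limits (Lemma 3.3). Strong convergence needs only one further step: a choice of indices at which the distance to $\Pi_\Omega u$ approaches its limit superior. The proof uses no continuity of the fixed-point mappings and no summability of $\{\theta_n\}$.

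## References

1. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Matecon*, **12** (1976), 747–756.
2. Y. He, A new double projection algorithm for variational inequalities, *J. Comput. Appl. Math.*, **185** (2006), 166–173.
3. S. Reich, D. V. Thong, Q. L. Dong, X. H. Li, V. T. Dung, New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings, *Numer. Algor.*, **87** (2021), 527–549.
4. G. Z. Eskandani, R. Lotfikar, M. Raeisi, Hybrid projection methods for solving pseudomonotone variational inequalities in Banach spaces, *Fixed Point Theory*, as cited in [5].
5. L. C. Ceng, Y. C. Liou, T. C. Yin, On Mann-type accelerated projection methods for pseudomonotone variational inequalities and common fixed points in Banach spaces, *AIMS Mathematics*, **8** (2023), 21138–21160.
6. L. C. Ceng, D. Ghosh, H. U. Rehman, J. C. Yao, X. Zhao, On quasi-inertial double extragradient-type iterations for variational inequalities and Bregman relatively asymptotically nonexpansive mapping, Institutional Digital Repository, IIT (BHU), Varanasi.
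7. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
8. H. K. Xu, Iterative algorithms for nonlinear operators, *J. Lond. Math. Soc.*, **66** (2002), 240–256.
9. P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
10. K. Aoyama, Y. Kimura, F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, arXiv:1202.1628.
11. S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, **75** (2012), 742–750.
12. A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, *Numer. Funct. Anal. Optim.*, **34** (2013), 255–283.
13. A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, *Optimization*, **66** (2017), 417–437; arXiv:1702.00812.
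14. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
15. I. Cioranescu, *Geometry of Banach spaces, duality mappings and nonlinear problems*, Dordrecht: Kluwer, 1990.
16. G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.*, **3** (1993), 538–543.
17. S. Ghadimi, G. Lan, Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework, *SIAM J. Optim.*, **22** (2012), 1469–1492.
18. R. W. Cottle, J. C. Yao, Pseudo-monotone complementarity problems in Hilbert space, *J. Optim. Theory Appl.*, **75** (1992), 281–295.
19. S. Matsushita, W. Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, *J. Approx. Theory*, **134** (2005), 257–266.
20. P. T. Vuong, On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities, *J. Optim. Theory Appl.*, **176** (2018), 399–409.
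21. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.
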